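\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\cost}{\mathsf{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Tight bounds for parallel quantum state and amplitude estimation,\\ with or without inverses}
\author{Claude}
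\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how many parallel queries to an unknown unitary $U$ on $\mathbb{C}^d$ are needed to estimate the state $U\ket{d}$, or its amplitude on a worst-case subspace. For $d\geq 4$ and error $\eps$ below a universal constant, the answers are $\Theta(\min\{d^{3/2}/\eps,d/\eps^2\})$ and $\Theta(\min\{d/\eps,1/\eps^2\})$. Forward queries attain both bounds, and both lower bounds allow inverse, transposed and controlled queries. Thus inverses cannot improve the parallel state estimation protocol of Chen (2025) by more than a constant factor. Chen's amplitude estimation bound improves by a factor of order $\sqrt d$ at high precision, and no further within the parallel model. Queries to the complex conjugate $U^*$ do help in parallel, and we give the tight trade-off for any number of them. For state estimation, we also give the tight trade-off between inverse and total queries for fully adaptive protocols.
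\end{abstract}

\section{Introduction}

How much can one layer of queries to an unknown $d$-dimensional unitary $U$ reveal about the state $U\ket{d}$? Measuring copies of this state costs $\Theta(d/\eps^2)$ queries for trace distance error $\eps$, and $\Theta(1/\eps^2)$ queries for a single amplitude. Protocols that alternate between $U$ and $U^\dag$ reduce these costs to $\widetilde\Theta(d/\eps)$~\cite{vACGN23} and $O(1/\eps)$~\cite{BHMT02}.

Chen~\cite{Che25} showed that the Heisenberg scaling $1/\eps$ needs neither alternation nor an estimate of all of $U$. Applying $U^{\otimes n}$ once to an entangled probe gives state estimation with $O(\min\{d^{3/2}/\eps,d/\eps^2\})$ queries, and amplitude estimation with $O(\min\{d^{3/2}/\eps,1/\eps^2\})$ queries. Chen conjectured that, without inverses, the first bound is tight and the right answer for the second problem is $\Theta(\min\{d/\eps,1/\eps^2\})$.

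This protocol gives up two resources at once: it has no inverses and it has no adaptivity. For estimating the whole unitary, neither loss matters, since $\Theta(d^2/\eps)$ parallel forward queries are optimal~\cite{HKOT23,HLY26}. We ask what the losses cost for one column or one amplitude. In particular, can a parallel protocol do better if its inverses are restored?

\subsection{Our results}

We show that it cannot, and we determine the parallel complexity of both problems. Let $\HH=\mathbb{C}^d$ have standard basis $\ket1,\ldots,\ket d$.

\begin{problem}[State estimation]
Given queries to a unitary $U$ on $\HH$, output a description of a pure state within trace distance $\eps$ of $U\ket d$.
\end{problem}

\begin{problem}[Amplitude estimation]
Given a known orthogonal projector $\Pi$ and queries to a unitary $U$ on $\HH$, output a number within $\eps$ of $\|\Pi U\ket d\|$.
\end{problem}

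A protocol must succeed with probability at least $2/3$ for every $U$. A query applies $U$ (forward), $U^\dag$ (inverse), $U^{\mathsf T}$ (transposed) or $U^*$ (conjugate). Finite-dimensional ancillas and operations independent of $U$ are free. A protocol is \emph{parallel} if it applies all its queries simultaneously to different registers of an arbitrary probe state and then makes an arbitrary joint measurement.

Our lower bounds allow each query to be \emph{controlled}, that is, replaced by its direct sum with an identity matrix of any size. Our upper bounds do not use controlled queries. The results below assume $d\geq4$ and $0<\eps\leq\eps_0$, where $\eps_0$ and all implicit constants are universal.

For $S\geq1$ and $m\in[0,\infty]$, define
\begin{equation}\label{eq-cost}
\cost_m(S):=\min\Bigl\{S,\;\; d\sqrt S,\;\; \sqrt{dS}+\frac{dS}{m}\Bigr\},
\end{equation}
where the last entry is omitted if $m=0$.

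\begin{theorem}\label{thm-parallel}
Consider parallel protocols with at most $m$ conjugate queries and any number of forward, inverse and transposed queries. The optimal total number of queries is
\[
\Theta\bigl(\cost_m(d/\eps^2)\bigr)\ \text{ for state estimation},\qquad
\Theta\bigl(\cost_m(1/\eps^2)\bigr)\ \text{ for amplitude estimation with worst-case }\Pi.
\]
The upper bounds use only forward and conjugate queries. The amplitude lower bound holds for every $\Pi$ of rank $\lfloor d/2\rfloor$. For protocols with no inverse or transposed queries, it holds for every $\Pi\neq 0,I$.
\end{theorem}

Taking $m=0$ and $m=\infty$ gives the following.

\begin{corollary}\label{cor-main}
Without conjugate queries, parallel state estimation takes $\Theta(\min\{d^{3/2}/\eps,d/\eps^2\})$ queries and parallel amplitude estimation takes $\Theta(\min\{d/\eps,1/\eps^2\})$ queries, whether or not inverses are available. With conjugate queries, the complexities are $\Theta(d/\eps)$ and $\Theta(\min\{\sqrt d/\eps,1/\eps^2\})$.
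\end{corollary}

So the rate that Chen conjectured for amplitude estimation is correct for parallel protocols, even those with inverses. For state estimation, our method also covers adaptive protocols. There an inverse query is as useful as a conjugate query.

\begin{theorem}\label{thm-adaptive}
Consider adaptive protocols in which at most $m$ queries are inverse or conjugate. The optimal total number of queries for state estimation is
\[
\Theta\bigl(\cost_m(d/\eps^2)\bigr)=\Theta\Bigl(\min\Bigl\{\frac d{\eps^2},\;\frac{d^{3/2}}\eps,\;\frac d\eps+\frac{d^2}{m\eps^2}\Bigr\}\Bigr).
\]
It is attained by one round of inverse queries followed by one round of forward queries.
\end{theorem}

The endpoint $m=0$ of this trade-off is the state estimation bound conjectured in~\cite{Che25}. The endpoint $m=\infty$ is the pure-state bound of~\cite{vACGN23} without its logarithmic factors.

\subsection{Related work}

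\paragraph{Inverse-free estimation.}
The closest work is~\cite{Che25}. For inverse-free amplitude estimation, Tang and Wright~\cite{TW25a} proved the lower bound $\Omega(\min\{d,1/\eps^2\})$. Escudero Guti\'errez, Lee and Zur~\cite{ELZ26} raised it to $\Omega(\min\{\sqrt d/\eps,1/\eps^2\})$, and they report concurrent work of Allen, Caro, Chen, Gur and Lowe. Other forward-query lower bounds concern state distinguishing~\cite{WCC26} and tomography with a large purifying register~\cite{Gol26}. These results allow adaptivity and exclude inverses.

He, Li, Scully, Zhou and Yang~\cite{HLS26} recovered Chen's amplitude estimation upper bound using classical shadows of unitaries. They also proved an $\Omega(\min\{d^{3/2}/\eps,d/\eps^2\})$ lower bound that allows inverses. Their task is harder than ours, because its input state is announced after the queries. Their bound holds against adaptive protocols, so it cannot apply to a single known column.

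\paragraph{Parallel and conjugate queries.}
Parallel unitary estimation in diamond distance was studied in~\cite{HLY26,SZ26}. Oshio, Wada and Yamamoto~\cite{OWY25} obtained nearly Heisenberg-limited amplitude estimation in logarithmic depth, using inverses. Corollary~\ref{cor-main} gives the cost of going down to query depth one. Tang, Wright and Zhandry~\cite{TWZ25} gave a different problem for which conjugate queries help and inverse queries do not.

\subsection{Overview of techniques}

For the lower bounds, we regard the final state of a protocol as a function of a Haar-random $U$. This amounts to purifying the oracle, as in the adversary method~\cite{Amb02}. Under right multiplication by $\U_d$ and by the stabilizer $\U_{d-1}$ of $\ket d$, this function splits into components labeled by two interlacing signatures $(\kappa,\tau)$. Multiplication by the coordinates of $U\ket d$ makes $\kappa$ perform a random walk. Its transition probabilities are the squared Clebsch--Gordan coefficients that appear in Chen's analysis.

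We apply an uncertainty inequality to a rational function of $(\kappa,\tau)$, modeled on Kerov's transition measure~\cite{Ker93}. The result is a lower bound on the estimation error in terms of one statistic. This is the \emph{defect} $\Delta$, the total gap between the lower halves of $\tau$ and $\kappa$.

In an adaptive protocol, each inverse query may contribute a constant to $\Delta$. We show that in a parallel protocol it contributes only $O(1/d)$ on average. The reason is that averaging over $U$ makes the inverse registers look maximally mixed within each irreducible representation. A monotonicity argument lets us make the forward registers maximally mixed as well, and the FKG inequality~\cite{FKG71} finishes the estimate.

Our uncertainty inequality permits a different measurement for each coordinate of $U\ket d$, as in Personick's treatment of single-parameter estimation~\cite{Per71}. This is what makes it apply to amplitudes. We embed a Hadamard test in $U$ so that the tested coordinate can be chosen after all the parallel queries, including the inverse ones.

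For the upper bounds, we convert queries into copies of $U\ket d$ by squeezing, displacing and unsqueezing a bosonic system. This way of amplifying a displacement comes from quantum optics and ion-trap metrology~\cite{YMK86,BSB19}. Related conversions include superreplication of gates~\cite{CYH15} and copy preparation by amplitude amplification~\cite{HLLZ26}. Chen already interprets the probe of~\cite{Che25} in terms of $U$ and $U^*$, and that interpretation motivates our construction.

\subsection{Discussion}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
Access & State estimation & Amplitude estimation\\ \hline
Parallel, $U$ & $\Theta(\min\{d^{3/2}/\eps,d/\eps^2\})$ & $\Theta(\min\{d/\eps,1/\eps^2\})$\\ \hline
Parallel, $U,U^\dag,U^{\mathsf T}$ & $\Theta(\min\{d^{3/2}/\eps,d/\eps^2\})$ & $\Theta(\min\{d/\eps,1/\eps^2\})$\\ \hline
Parallel, $U,U^*$ & $\Theta(d/\eps)$ & $\Theta(\min\{\sqrt d/\eps,1/\eps^2\})$\\ \hline
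Adaptive, $U,U^\dag$ & $\Theta(d/\eps)$ & $\Theta(1/\eps)$~\cite{BHMT02}\\ \hline
\end{tabular}
\caption{Query complexities. The state estimation upper bound in the first two rows is from~\cite{Che25}. The state estimation entry in the last row was shown up to logarithms in~\cite{vACGN23}.}\label{tab}
\end{table}

The parallel rows of Table~\ref{tab} follow one rule. For both problems, $n$ parallel queries of which $m\leq n/2$ are conjugate are worth $\Theta(n(1+m/d+n/d^2))$ copies of the state, when the other queries are chosen optimally.

Our amplitude reduction needs the queries to be parallel. We therefore make no claim that Chen's amplitude conjecture holds for adaptive inverse-free protocols. We also count only queries and do not bound gate complexity.

\section{Preliminaries}

\subsection{Signatures and types}

We use the following standard facts~\cite{GW09}. The irreducible representations $\Q^d_\kappa$ of $\U_d$ are labeled by \emph{signatures}, which are integer vectors $\kappa_1\geq\cdots\geq\kappa_d$. We write $\mathtt q_\kappa(U)$ for the action of $U$ and $\chi_\kappa=\tr\mathtt q_\kappa/\dim\Q^d_\kappa$ for the normalized character. Put $|\kappa|=\sum_i\kappa_i$ and $\|\kappa\|_1=\sum_i|\kappa_i|$.

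By Pieri's rule, $\Q^d_\kappa\otimes\HH$ is the direct sum of the $\Q^d_{\kappa+e_k}$ for which $\kappa+e_k$ is a signature. Tensoring with the dual $\HH^*$ gives the signatures $\kappa-e_k$. Hence
\begin{equation}\label{eq-degree}
\Q^d_\kappa\subseteq\HH^{\otimes a}\otimes(\HH^*)^{\otimes b}\quad\Longrightarrow\quad \|\kappa\|_1\leq a+b\ \text{ and }\ \kappa_d\geq-b.
\end{equation}

Let $\U_{d-1}\subset\U_d$ be the subgroup fixing $\ket d$. Restricted to it, $\Q^d_\kappa$ contains one copy of $\Q^{d-1}_\tau$ for each $\tau\precsim\kappa$, meaning $\kappa_j\geq\tau_j\geq\kappa_{j+1}$ for all $j$. Interlacing implies $\|\tau\|_1\leq\|\kappa\|_1$.

In any unitary representation of $\U_d$, the isotypic projectors of the two groups commute. Measuring both on a state gives a random pair $(\kappa,\tau)$ with $\tau\precsim\kappa$, which we call the \emph{type} of the state. We use the shifted coordinates
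\[
x_i=\kappa_i-i,\qquad y_j=\tau_j-j-\tfrac12,\qquad\text{so that}\qquad x_j-\tfrac12\geq y_j\geq x_{j+1}+\tfrac12 .
\]
For the maximally mixed state on $\Q^d_\kappa$,
\begin{equation}\label{eq-mixed}
\Pr[\tau]\propto\prod_{i<j}(y_i-y_j),\qquad \E|\tau|=\frac{d-1}d\,|\kappa|.
\end{equation}
The first statement is Weyl's dimension formula. For the second, $|\kappa|$ is the sum of the $d$ diagonal generators, $|\tau|$ is the sum of the first $d-1$, and all of these generators have the same trace.

\subsection{Clebsch--Gordan coefficients}

Let $X(\zeta)=\prod_{i=1}^d(\zeta-x_i)$ and $Y(\zeta)=\prod_{j=1}^{d-1}(\zeta-y_j)$. Define
\begin{equation}\label{eq-cauchy}
p_k^\pm:=\frac{Y(x_k\pm\frac12)}{\prod_{i\neq k}(x_k-x_i)},\qquad\text{so that}\qquad
\sum_{k=1}^d\frac{p^\pm_k}{\zeta-x_k}=\frac{Y(\zeta\pm\frac12)}{X(\zeta)}
\end{equation}
by partial fractions. Interlacing gives $p_k^\pm\geq0$, and letting $\zeta\to\infty$ gives $\sum_kp^\pm_k=1$. Also $p_k^\pm=0$ unless $\tau\precsim\kappa\pm e_k$.

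Let $P_k$ project $\Q^d_\kappa\otimes\HH$ onto $\Q^d_{\kappa+e_k}$. The Clebsch--Gordan formula (\cite[Sec.~18.2.10]{VK92}; see also \cite[Sec.~2.3]{Che25}) states that $\|P_k\ket v\ket d\|^2=p_k^+$ for unit vectors $\ket v\in\Q^{d-1}_\tau\subseteq\Q^d_\kappa$. Tensoring with a power of the determinant extends it from Young diagrams to all signatures. Since the restriction to $\U_{d-1}$ is multiplicity-free, Schur's lemma gives
\begin{equation}\label{eq-cg}
(I\otimes\bra d)\,P_k\,\ket v\ket d=p_k^+\ket v .
\end{equation}

\subsection{Fock space}

On $\mathcal F=\bigoplus_{k\geq0}\mathrm{Sym}^k(\HH)$, let $\Gamma(U)=\bigoplus_kU^{\otimes k}$. We use two copies of $\mathcal F$, the \emph{signal} and the \emph{idler}. Their annihilation operators are $a_j$ and $b_j$, their particle numbers are $N_a$ and $N_b$, and their joint vacuum is $\ket0$.

For $v\in\HH$, let $D_a(v)=\exp\sum_j(v_ja_j^\dag-\bar v_ja_j)$, and define $D_b(v)$ likewise. Then $\Gamma(U)D_a(v)\Gamma(U)^\dag=D_a(Uv)$. Measuring $N_a$ on $D_a(v)\ket0$ leaves a Poisson number of copies of $v/\|v\|$, with mean $\|v\|^2$.

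The squeezing operator $\Xi=\exp\bigl(r\sum_j(a_j^\dag b_j^\dag-a_jb_j)\bigr)$ commutes with $N_a-N_b$ and with $\Gamma(U)\otimes\Gamma(U^*)$. It satisfies $\Xi^\dag a_j\Xi=a_j\cosh r+b_j^\dag\sinh r$. In the state $\Xi\ket0$ we have $N_a=N_b$, with mean $d\sinh^2r$.

\section{Estimation protocol}

All our upper bounds come from the following lemma. Write $\psi=U\ket d$.

\begin{lemma}\label{lem-copies}
For every $\delta\in(0,1)$ there is $C\geq1$ with the following property. Let $S\geq1$, and let $A\geq B\geq0$ be integers with $A(1+B/d)\geq CS$. Then $\lceil S\rceil$ copies of $\psi$ can be prepared, to total trace distance $\delta$, in each of these ways:
\begin{enumerate}
\item[(a)] one round of at most $A+B$ forward queries and $B$ conjugate queries;
\item[(b)] one round of at most $A+dB$ forward queries;
\item[(c)] one round of $B$ inverse queries, followed by one round of at most $A+B$ forward queries.
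\end{enumerate}
\end{lemma}

\subsection{Probe state}

Fix $\eta>0$ with $3\eta+\sqrt{3\eta}\leq\delta/2$. Choose $\alpha,r\geq0$ with $\alpha^2=\eta A$ and $d\sinh^2r=\eta B$. Define $\ket{\phi_U}=D_a(\alpha\psi)\,\Xi\ket0$. The probe is $\ket{\phi_I}$. The relations above give
\begin{align}
\ket{\phi_U}&=\bigl(\Gamma(U)\otimes\Gamma(U^*)\bigr)\ket{\phi_I},\label{eq-conj}\\
\ket{\phi_U}&=\bigl(\Gamma(U)\,D_a(\alpha\ket d)\,\Gamma(U^\dag)\otimes I\bigr)\,\Xi\ket0,\label{eq-inv}\\
\Xi^\dag\ket{\phi_U}&=D_a(\alpha\cosh r\cdot\psi)\,D_b(-\alpha\sinh r\cdot\bar\psi)\ket0.\label{eq-amp}
\end{align}
By \eqref{eq-amp}, the state $\ket{\phi_U}$ yields a Poisson number of exact copies of $\psi$, with mean $\eta A(1+\eta B/d)\geq\eta^2CS$.

\subsection{The protocol}

The particle numbers are in superposition. To avoid controlled queries, we pad with registers on which the queries cancel (compare~\cite{TW25b}).

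\medskip\noindent\textbf{Protocol 1: preparing copies of $U\ket d$.}
\begin{enumerate}
\item Prepare $\ket{\phi_I}$. Make the two-outcome test $N_b\leq B$, and measure $q=N_a-N_b$. Abort if the test fails or $q>A$.
\item Coherently in $N_b$, append $B-N_b$ copies of $d^{-1/2}\sum_j\ket j\ket j$.
\item Apply $U$ to the signal particles and the first halves of the pairs. At the same time, apply $U^*$ to the idler particles and the second halves. The pairs are unchanged; remove them coherently.
\item Apply $\Xi^\dag$ and measure $N_a$ and $N_b$. Return $\lceil S\rceil$ signal particles if there are enough.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem-copies}]
Step 3 makes $B+q\leq A+B$ forward queries and exactly $B$ conjugate queries. Let $P$ project onto $\{N_b\leq B,\ q\leq A\}$. The measurement of $q$ commutes with the later steps and is implied by the final measurement. So by \eqref{eq-conj}, the non-aborting output is that of Step 4 applied to $P\ket{\phi_U}$.

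In $\ket{\phi_U}$ we have $\E N_b=\eta B$ and $\E N_a\leq2\eta A$. Since $q\leq N_a$, Markov's inequality gives $\|P\ket{\phi_U}\|^2\geq1-3\eta$. Aborting and truncating thus cost at most $3\eta+\sqrt{3\eta}\leq\delta/2$ in trace distance. For large $C$, the Poisson variable is below $S$ with probability at most $\delta/2$. This proves (a).

On the antisymmetric subspace of $\HH^{\otimes(d-1)}$, the operator $U^{\otimes(d-1)}$ acts as $\det(U)U^*$ in a fixed basis~\cite{MSM19}. Using this for each conjugate query changes only a global phase. This proves (b).

For (c), start from $\Xi\ket0$ and test $N_b\leq B$. Apply $U^\dag$ to the $N_b$ signal particles and to $B-N_b$ spare registers in state $\ket d$. Apply $D_a(\alpha\ket d)$ to the signal, measure $q$, and abort if $q>A$. Then apply $U$ to the $N_b+q$ signal particles and to the same spare registers, which return to $\ket d$. The routing of registers is controlled by the idler number $N_b$, which does not change. The two rounds use $B$ and $B+q$ queries. By \eqref{eq-inv}, we reach the same state as after Step 3.
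\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm-parallel} and~\ref{thm-adaptive}]
Take $\delta=1/10$. We can prepare $\lceil S\rceil$ copies with $O(\cost_m(S))$ queries, according to which entry of \eqref{eq-cost} is smallest. For the first, prepare the copies one by one in parallel. For the second, use (b) with $B=\lceil\sqrt S\rceil$ and $A=\lceil Cd\sqrt S\rceil$. If the third is smallest, then $m\geq d$; use (a) or (c) with $B=\lfloor\min\{m,\sqrt{dS}\}\rfloor$ and $A=\lceil CdS/B\rceil$.

With success probability $9/10$, state estimation needs $S=O(d/\eps^2)$ copies~\cite{BM99}. Amplitude estimation needs $S=O(1/\eps^2)$ copies, because the empirical frequency $\hat p$ of an outcome of probability $p$ satisfies $\E(\sqrt{\hat p}-\sqrt p)^2\leq1/S$. These upper bounds hold for all $\eps\leq1$.
\end{proof}

\section{Bounding the error from below}

In Sections~\ref{sec-uncertainty} and~\ref{sec-defect} we only need $d\geq2$.

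\subsection{An uncertainty inequality}\label{sec-uncertainty}

Let $\mathcal P$ be the space of functions on $\U_d$ that are polynomials in the entries of $U$ and $U^*$, with the Haar inner product. The group acts on it by $(R_gF)(U)=F(Ug)$. By the Peter--Weyl theorem, $\mathcal P$ is the orthogonal direct sum of the spaces
\[
\mathcal P_{\kappa,\tau}=\operatorname{span}\bigl\{U\mapsto\bra w\mathtt q_\kappa(U)\ket v:\ \ket w\in\Q^d_\kappa,\ \ket v\in\Q^{d-1}_\tau\subseteq\Q^d_\kappa\bigr\}.
\]
We identify a function of $(\kappa,\tau)$ with the operator on $\mathcal P$ that acts by that scalar on each $\mathcal P_{\kappa,\tau}$.

Purify an $n$-query protocol, and let $\Psi(U)\in\mathcal K$ be its state before the final measurement. Then $\Psi$ is a unit vector of $\mathcal P\otimes\mathcal K$ of degree at most $n$. By \eqref{eq-degree}, its type always satisfies $\|\kappa\|_1\leq n$.

\begin{definition}[Defect]
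Let $h=\lceil d/2\rceil$. For a signature of length $d$ or $d-1$, let $T(\cdot)$ be the sum of its last $d-h$ entries. The defect of $(\kappa,\tau)$ is
\[
\Delta:=T(\tau)-T(\kappa)=\sum_{i>h}(\tau_{i-1}-\kappa_i).
\]
\end{definition}

Interlacing and the ordering of the entries give
\begin{equation}\label{eq-median}
0\leq\Delta\leq\kappa_h-\kappa_d,\qquad |\kappa_h|\leq 2\|\kappa\|_1/d.
\end{equation}

Let $\psi_j(U)=\bra jU\ket d$. Let $f_1,\ldots,f_{2d}$ be the real and imaginary parts of $\psi_1,\ldots,\psi_d$, acting on $\mathcal P$ by multiplication. Note that $\sum_af_a^2=1$.

\begin{lemma}\label{lem-walk}
For every function $F$ of $(\kappa,\tau)$, we have $\sum_af_aFf_a=\mathcal MF$, where
\[
(\mathcal MF)(\kappa,\tau):=\frac12\sum_{\pm}\sum_{k=1}^dp_k^\pm\,F(\kappa\pm e_k,\tau).
\]
\end{lemma}

\begin{proof}
We have $\sum_af_aFf_a=\frac12\sum_j(\bar\psi_jF\psi_j+\psi_jF\bar\psi_j)$. Take $\Phi(U)=\bra w\mathtt q_\kappa(U)\ket v$ in $\mathcal P_{\kappa,\tau}$. The vector $P_k\ket v\ket d$ has type $(\kappa+e_k,\tau)$, so
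\[
(F\psi_j\Phi)(U)=\sum_kF(\kappa+e_k,\tau)\,\bra w\bra j\bigl(\mathtt q_\kappa(U)\otimes U\bigr)P_k\ket v\ket d .
\]
Multiply by $\bar\psi_j(U)$ and sum over $j$. Since $\sum_j\bar\psi_j(U)\bra jU=\bra d$, equation \eqref{eq-cg} turns the result into $\sum_kp_k^+F(\kappa+e_k,\tau)\Phi(U)$.

The other half follows by complex conjugation, which negates and reverses both signatures. It replaces $x_i$ by $-x_{d+1-i}-(d+1)$ and $y_j$ by $-y_{d-j}-(d+1)$, and therefore replaces $p^+_{d+1-k}$ by $p^-_k$.
\end{proof}

\begin{lemma}\label{lem-uncertainty}
Let $\Psi\in\mathcal P\otimes\mathcal K$ be a unit vector whose type always satisfies $\|\kappa\|_1\leq n$, and put $s=2(n/d+d)$. Let $O_1,\ldots,O_{2d}$ be Hermitian operators on $\mathcal K$, not necessarily commuting. Then
\[
\mathcal E^2:=\sum_a\|(f_a-O_a)\Psi\|^2\;\geq\;\frac{d^2}{2^{12}\,(s+n)\,(s+\E\Delta)},
\]
where the expectation is over the type of $\Psi$.
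\end{lemma}

\begin{proof}
Put $\zeta=\ii s$ and define the following functions of $(\kappa,\tau)$:
\begin{equation}\label{eq-W}
W:=\frac{X(\zeta)}{Y(\zeta)},\qquad r_\pm:=\frac{Y(\zeta\pm\frac12)}{Y(\zeta)}.
\end{equation}
Replacing $\kappa$ by $\kappa\pm e_k$ changes $W$ by $\mp W/(\zeta-x_k)$. Let $G_a=[W,f_a]$. By Lemma~\ref{lem-walk} and \eqref{eq-cauchy},
\begin{equation}\label{eq-drift}
\sum_a[f_a,G_a]=2(\mathcal MW-W)=r_--r_+ .
\end{equation}
In the same way, using $|\zeta-x_k|^{-2}=-s^{-1}\Im\,(\zeta-x_k)^{-1}$,
\begin{align}
\sum_aG_a^\dag G_a=\sum_aG_aG_a^\dag
&=\mathcal M(|W|^2)-2\Re\bigl(\overline W\,\mathcal MW\bigr)+|W|^2
=\frac{|W|^2}2\sum_{\pm}\sum_k\frac{p_k^\pm}{|\zeta-x_k|^2}\nonumber\\
&=-\frac{|W|^2}{2s}\sum_\pm\Im\frac{r_\pm}W\;\leq\;\frac{|W|\,(|r_+|+|r_-|)}{2s}.\label{eq-variance}
\end{align}
Facts~\ref{fact-r} and~\ref{fact-W}, whose proofs are deferred, show that on the support of $\Psi$,
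\[
|r_\pm|\leq2,\qquad \Im(r_--r_+)\geq\frac d{8s},\qquad |W|\leq\frac{8(s+n)(s+\Delta)}s .
\]
The operators $O_a$ and $G_a$ act on different tensor factors, so $[f_a,G_a]=[f_a-O_a,G_a]$. Now \eqref{eq-drift}, the Cauchy--Schwarz inequality and \eqref{eq-variance} give
\[
\frac d{8s}\leq\sum_a\|(f_a-O_a)\Psi\|\,\bigl(\|G_a\Psi\|+\|G_a^\dag\Psi\|\bigr)\leq2\mathcal E\sqrt{\frac{2\E|W|}s}.
\]
Thus $\mathcal E^2\geq d^2/(2^9s\E|W|)$, and the bound on $|W|$ finishes the proof.
\end{proof}

\subsection{The defect of a protocol}\label{sec-defect}

We need one estimate for maximally mixed states. It is proved in Section~\ref{sec-fkg}.

\begin{lemma}\label{lem-fkg}
The maximally mixed state on $\Q^d_\kappa$ satisfies $\E\Delta\leq4\|\kappa\|_1/d$.
\end{lemma}

The next lemma is where the parallel and adaptive models separate.

\begin{lemma}\label{lem-defect}
The state $\Psi$ of an $n$-query protocol satisfies $\E\Delta\leq5n/d+m$ in each of the following cases:
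\begin{enumerate}
\item[(i)] the protocol is parallel and at most $m$ queries are conjugate;
\item[(ii)] the protocol is adaptive and at most $m$ queries are inverse or conjugate.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (ii), $\Psi$ has degree at most $m$ in the entries of $U^*$. Then $\kappa_d\geq-m$ by \eqref{eq-degree}, and \eqref{eq-median} gives the claim.

In case (i), we can write
\[
\Psi(U)=\bigl(\pi(U)\otimes\sigma(U^{-1})\otimes I\bigr)\ket p,
\]
where $\pi$ and $\sigma$ are unitary representations. The forward and conjugate queries form $\pi$. The inverse and transposed queries form $\sigma$, since $U^{\mathsf T}=(U^{-1})^*$.

\emph{Step 1: averaging over $U$.} The function $\varphi(g)=\langle\Psi,R_g\Psi\rangle$ determines the law of $\kappa$ through
\[
\Pr[\kappa]=(\dim\Q^d_\kappa)^2\int\overline{\chi_\kappa(g)}\,\varphi(g)\,\mathrm dg.
\]
The same formula on $\U_{d-1}$ gives the law of $\tau$. By Schur's lemma,
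\[
\varphi(g)=\bra p\,\pi(g)\otimes\E_U\bigl[\sigma(Ug^{-1}U^{-1})\bigr]\otimes I\,\ket p=\E_\nu\bigl[\tr(\rho_\nu\pi(g))\,\chi_\nu(g)\bigr].
\]
Here we measure the $\U_d$-isotypic component of the $\sigma$-register of $\ket p$. The signature $\nu$ is the dual of the outcome, and $\rho_\nu$ is the conditional state of the $\pi$-register.

Let $(\lambda,\mu)$ be the type of $\rho_\nu$ under $\pi$. Then $\mu\precsim\lambda$, $|\lambda|\leq n$ and $\lambda_d\geq-m$. Averaging $\tr(\rho_\nu\pi(\cdot))$ over conjugation by $\U_d$ gives $\E[\chi_\lambda\mid\nu]$. Averaging its restriction over conjugation by $\U_{d-1}$ gives $\E[\chi_\mu\mid\nu]$. These averages do not change the respective integrals above. Therefore
\begin{equation}\label{eq-ab}
\E\Delta=\E T(\tau)-\E T(\kappa)=\E_{\nu,\lambda,\mu}\bigl[b_\nu(\mu)-a_\nu(\lambda)\bigr].
\end{equation}
Here $a_\nu(\lambda)$ is the mean of $T(\kappa)$ in the maximally mixed state on $\Q^d_\lambda\otimes\Q^d_\nu$. Likewise, $b_\nu(\mu)$ is the mean of $T(\tau)$ in the maximally mixed state on the $\U_{d-1}$-representation $\Q^{d-1}_\mu\otimes\Q^d_\nu$. Only the two marginal laws are used in \eqref{eq-ab}.

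\emph{Step 2: monotonicity.} Whenever $\mu$ and $\mu+e_j$ are signatures,
\begin{equation}\label{eq-mono}
0\leq b_\nu(\mu+e_j)-b_\nu(\mu)\leq1.
\end{equation}
To see this, take the maximally mixed state on
\[
\Q^{d-1}_{\mu+e_j}\otimes\Q^d_\nu\ \subseteq\ \mathbb C^{d-1}\otimes\Q^{d-1}_\mu\otimes\Q^d_\nu .
\]
By Schur's lemma, its marginal on the last two factors is maximally mixed. The $\U_{d-1}$-signature $\tau$ of those two factors and the signature $\tau'$ of all three can be measured jointly. Pieri's rule gives $\tau'=\tau+e_i$ for some $i$. Hence $T(\tau')-T(\tau)\in\{0,1\}$, and taking means proves \eqref{eq-mono}.

\emph{Step 3: comparison with a maximally mixed state.} Fix $\nu,\lambda,\mu$ and put $\lambda^\circ=(\lambda_1,\ldots,\lambda_{d-1})$. Every signature interlacing $\lambda$ can be raised to $\lambda^\circ$ by unit steps through signatures: always raise the first entry that is too small. Let $\tilde\mu$ be the random $\U_{d-1}$-signature of the maximally mixed state on $\Q^d_\lambda$. By \eqref{eq-mono} and \eqref{eq-mixed},
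\[
b_\nu(\mu)\leq b_\nu(\lambda^\circ)\leq\E b_\nu(\tilde\mu)+|\lambda^\circ|-\E|\tilde\mu|
=\E b_\nu(\tilde\mu)+\frac{|\lambda|}d-\lambda_d\leq\E b_\nu(\tilde\mu)+\frac nd+m .
\]
Finally, $\E b_\nu(\tilde\mu)-a_\nu(\lambda)$ is the mean defect of the maximally mixed state on $\Q^d_\lambda\otimes\Q^d_\nu$. This representation occurs in $\pi\otimes\sigma^*$, so by \eqref{eq-degree} the state is a mixture of maximally mixed states on spaces $\Q^d_\kappa$ with $\|\kappa\|_1\leq n$. By Lemma~\ref{lem-fkg}, its mean defect is at most $4n/d$. Substituting into \eqref{eq-ab} proves the claim.
\end{proof}

\begin{corollary}\label{cor-coordinates}
Let $\Psi$ be as in Lemma~\ref{lem-defect}. For each $a\in[2d]$, let $\hat f_a$ be a bounded real estimator obtained by measuring $\Psi(U)$, where the measurement may depend on $a$. For Haar-random $U$,
\[
\sum_{a=1}^{2d}\E\bigl(\hat f_a-f_a(U)\bigr)^2\geq\frac{2^{-16}\,d}{(n+d)(1+m/d+n/d^2)}.
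\]
\end{corollary}

\begin{proof}
If $\hat f_a$ comes from the POVM $M_a$, put $O_a=\int t\,M_a(\mathrm dt)$. For real $f$, the operator Jensen inequality gives $(O_a-f)^2\preceq\int(t-f)^2M_a(\mathrm dt)$. So the left side is at least $\mathcal E^2$. Apply Lemma~\ref{lem-uncertainty} with $s+n\leq2(n+d)$ and $s+\E\Delta\leq7d(1+m/d+n/d^2)$.
\end{proof}

\subsection{From coordinates to states and amplitudes}

We now return to $d\geq4$. Put $S=d/\eps^2$ for state estimation and $S=1/\eps^2$ for amplitude estimation.

\begin{lemma}\label{lem-mse}
Consider any of the settings in which Theorem~\ref{thm-parallel} or~\ref{thm-adaptive} asserts a lower bound. Suppose an $n$-query protocol has mean squared error at most $\eps^2$ for every $U$, where $\eps$ is below a universal constant. Then $n=\Omega(\cost_m(S))$.
\end{lemma}

\begin{proof}
Put $m'=\min\{m,n\}$. It suffices to show
\begin{equation}\label{eq-goal}
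n\,(1+m'/d+n/d^2)=\Omega(S).
\end{equation}
Indeed, one of the three terms is then $\Omega(S)$. The first gives $n=\Omega(S)$ and the third gives $n=\Omega(d\sqrt S)$. The second gives both $n=\Omega(\sqrt{dS})$ and $n=\Omega(dS/m)$.

In each case below we build $U$ from an unknown $V\in\U_k$, so that a query to $U$ is a controlled query to $V$ of the same kind, surrounded by known unitaries. Write $v=V\ket k$. We apply Corollary~\ref{cor-coordinates} to $V$, in dimension $k$.

\emph{State estimation.} Let $k=d-1$ and $U=(V\oplus1)L_1$, where $L_1$ is a fixed unitary with $L_1\ket d=(\ket k\oplus1)/\sqrt2$. The last column of the density matrix of $U\ket d$ is $(v\oplus1)/2$. So the protocol estimates $v$ with mean squared Euclidean error $O(\eps^2)$. The corollary gives
\[
(n+d)(1+m'/d+n/d^2)=\Omega(d/\eps^2).
\]
For small $\eps$ this forces $n\geq d$, and \eqref{eq-goal} follows.

\emph{Amplitude estimation with $\Pi$ of rank $\lfloor d/2\rfloor$.} Let $k=\min\{\lfloor d/2\rfloor,n+2\}$. For a known $Z\in\U_k$, let
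\[
U=L_2\,(V\oplus Z\oplus I_{d-2k})\,L_1 .
\]
The fixed unitaries $L_1,L_2$ are chosen so that
\[
L_1\ket d=\frac{\ket k\oplus\ket k\oplus0}{\sqrt2},\qquad
L_2(u\oplus w\oplus0)=\frac{J_1(u+w)+J_2(u-w)}{\sqrt2},
\]
where $J_1$ and $J_2$ are isometries from $\mathbb C^k$ into the range and the kernel of $\Pi$. With $z=Z\ket k$,
\[
2\,\|\Pi U\ket d\|^2-1=\Re\langle z,v\rangle .
\]
The blocks $V$ and $Z$ commute. In a query of any of the four kinds, we may therefore apply the $V$-block first and the $Z$-block second. Since the protocol is parallel, its state $\Psi(V)$ just after all the $V$-blocks \emph{does not depend on $Z$}. Everything that follows is a measurement of $\Psi(V)$.

Let $z$ range over the $2k$ vectors $\ket j$ and $\ii\ket j$. Clip the amplitude estimate $\hat a$ to $[0,1]$ and output $2\hat a^2-1$. For each real coordinate of $v$, this gives a measurement of the same state $\Psi(V)$ with mean squared error at most $16\eps^2$. The corollary yields
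\begin{equation}\label{eq-k}
(n+k)(1+m'/k+n/k^2)=\Omega(1/\eps^2).
\end{equation}
If $k=n+2$, the left side is $O(n+1)$, so $n=\Omega(1/\eps^2)$ for small $\eps$. Otherwise $k=\Theta(d)$ and $k=O(n)$. In both cases \eqref{eq-goal} follows.

\emph{Amplitude estimation with any $\Pi\neq0,I$ and no inverse or transposed queries.} Use the same $k$, and let $U=L_2(V\oplus1\oplus I_{d-k-1})L_1$ with $L_1\ket d=(\ket k\oplus1\oplus0)/\sqrt2$. In forward and conjugate queries, $L_2$ acts after $V$, so it can be absorbed into the measurement. We may thus replace $\Pi$ by any projector of the same rank after the queries.

For $z$ as above, put $z_\pm=(z\oplus\pm1\oplus0)/\sqrt2$. Use the projectors $z_\pm z_\pm^\dag+\Pi'$, where $\Pi'$ has rank $\operatorname{rank}\Pi-1$ and annihilates both $z_\pm$. The two squared amplitudes of $(v\oplus1\oplus0)/\sqrt2$ differ by $\Re\langle z,v\rangle$. Two parallel runs of the protocol therefore estimate any chosen real coordinate of $v$ with mean squared error $O(\eps^2)$. This gives \eqref{eq-k} again.
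\end{proof}

It remains to pass from mean squared error to constant success probability. We use our upper bounds to suppress large errors, which avoids losing a logarithm.

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm-parallel} and~\ref{thm-adaptive}]
For $t,t'\geq1$, the formula \eqref{eq-cost} gives
\[
\cost_{m/t}(S/t^2)\leq\cost_m(S)/t,\qquad \cost_{tm}(S/t')\geq\cost_m(S)/(tt').
\]
Suppose an $n$-query protocol has error at most $\eps$ with probability at least $2/3$. Fix an integer $K\geq1$, and apply Fact~\ref{fact-boost} with the following estimators. At levels $j\leq K$, use the given protocol. At levels $j>K$, use our parallel upper bound with error $2^j\eps$ and at most $m/2^j$ conjugate queries. This costs $O(2^{-j}\cost_m(S))$ queries per run.

All runs are independent and can be made side by side. The combined protocol lies in the same setting, with $m$ replaced by $O(K^2m)$. It has mean squared error at most $(13\eps)^2$. By Lemma~\ref{lem-mse}, there is a universal $c>0$ with
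\[
K^2n+K2^{-K}\cost_m(S)\geq cK^{-2}\cost_m(S).
\]
Choose $K$ with $K^32^{-K}\leq c/2$. Then $n=\Omega(\cost_m(S))$.
\end{proof}

\section{Deferred lemmas and proofs}

\subsection{Some facts}

In the first two facts, $d\geq2$, $\tau\precsim\kappa$, $\|\kappa\|_1\leq n$ and $s=2(n/d+d)$. The functions $W$ and $r_\pm$ are those of \eqref{eq-W}.

\begin{fact}\label{fact-r}
We have $|r_\pm|\leq2$ and $\Im(r_--r_+)\geq d/(8s)$.
\end{fact}

\begin{proof}
Write $r_\pm=\prod_j(1\pm u_j)$ with $u_j=1/(2(\ii s-y_j))$. Then $\sum_j|u_j|\leq\theta:=(d-1)/(2s)\leq1/4$, so $|r_\pm|\leq e^\theta\leq2$. Expanding the products gives
\[
\Bigl|r_--r_++2\sum_ju_j\Bigr|\leq2(\sinh\theta-\theta)\leq\theta/2.
\]
Also $\sum_j|y_j|\leq n+d^2\leq(d-1)s$. Using $1/(1+t^2)\geq1-|t|/2$, we get
\[
\Im\Bigl(-2\sum_ju_j\Bigr)=\sum_j\frac s{s^2+y_j^2}\geq\frac1s\Bigl(d-1-\frac{\sum_j|y_j|}{2s}\Bigr)\geq\theta .
\]
Hence $\Im(r_--r_+)\geq\theta/2\geq d/(8s)$.
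\end{proof}

\begin{fact}\label{fact-W}
We have $|W|\leq8(s+n)(s+\Delta)/s$.
\end{fact}

\begin{proof}
Let $\omega(u)=\sqrt{s^2+u^2}$. Then
\[
|W|=\omega(x_h)\cdot\prod_{i<h}\frac{\omega(x_i)}{\omega(y_i)}\cdot\prod_{i>h}\frac{\omega(x_i)}{\omega(y_{i-1})}.
\]
By \eqref{eq-median}, $\omega(x_h)\leq s+2n/d+d\leq2s$.

The derivative $(\log\omega)'(u)=u/(s^2+u^2)$ is nonpositive for $u\leq0$. For $u>0$ it is at most the decreasing function $1/\omega(u)$. Its integral over a set of measure $\ell$ is therefore at most
\[
\int_0^\ell\frac{\mathrm du}{\omega(u)}=\operatorname{arcsinh}(\ell/s)\leq\log(1+2\ell/s).
\]
By symmetry, the same holds for $-(\log\omega)'$.

The intervals $[y_i,x_i]$ with $i<h$ are disjoint and have total length at most $\kappa_1-\kappa_h+d/2\leq n+d/2$. The intervals $[x_i,y_{i-1}]$ with $i>h$ are disjoint and have total length at most $\Delta+d/2$. Hence
\[
|W|\leq2s\Bigl(1+\frac{2n+d}s\Bigr)\Bigl(1+\frac{2\Delta+d}s\Bigr),
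\]
and the claim follows from $d\leq s$.
\end{proof}

The last fact is a multiscale argument of the kind used in robust phase estimation~\cite{KLY15} and in~\cite{HKOT23}.

\begin{fact}\label{fact-boost}
Let $z$ be an unknown point of a metric space of diameter at most $1$. Let $0<\eps\leq1$ and $\eps_j=2^j\eps$, and let $J$ be the largest index with $\eps_J\leq1$. Suppose that for each $0\leq j\leq J$, a level-$j$ estimator is within $\eps_j$ of $z$ with probability at least $2/3$. From $O(j+1)$ independent runs at each level $j$, one can compute an estimate with mean squared error at most $162\eps^2$.
\end{fact}

\begin{proof}
At level $j$, let $z_j$ be an output within $2\eps_j$ of more than half of that level's outputs, or any output if there is none. Call the level \emph{good} if $z_j$ is within $3\eps_j$ of $z$. By Hoeffding's inequality, $O(j+1)$ runs make it good except with probability $8^{-j-1}$.

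Return $z_j$ for the smallest $j$ such that $z_j$ is within $6\eps_i$ of $z_i$ for every $i>j$. If all levels from $i$ upward are good, then $i$ satisfies this condition, so the error is at most $9\eps_i$. Thus if the highest bad level is $j$, the error is at most $9\eps_{j+1}$; for $j=J$ this follows from the diameter bound. The mean squared error is at most $81\eps^2\bigl(1+\sum_{j\geq0}4^{j+1}8^{-j-1}\bigr)=162\eps^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem-fkg}}\label{sec-fkg}

We use the FKG inequality~\cite{FKG71} in the following form. Suppose a positive probability weight on a finite product of chains has a supermodular logarithm. Then any increasing function and any decreasing function have nonpositive covariance.

\begin{proof}[Proof of Lemma~\ref{lem-fkg}]
The signature $\tau$ ranges over the integer box $\prod_j[\kappa_{j+1},\kappa_j]$. Condition on $\tau_1,\ldots,\tau_{h-1}$. By \eqref{eq-mixed}, the remaining $\ell=d-h$ entries have weight proportional to $w_0w_1$, where
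\[
w_0=\prod_{h\leq i<j}(y_i-y_j),\qquad w_1=\prod_{i<h\leq j}(y_i-y_j).
\]
Both factors are positive on the box. The function $\log w_0$ is supermodular, since $\partial_u\partial_v\log(u-v)=(u-v)^{-2}>0$. In the remaining entries, $w_1$ is decreasing and $T(\tau)$ is increasing. By the FKG inequality, the mean of $T(\tau)$ under $w_0w_1$ is at most its mean under $w_0$.

The weight $w_0$ is the law \eqref{eq-mixed} for the $\U_{\ell+1}$-signature $\kappa'=(\kappa_h,\ldots,\kappa_d)$. Under it, $T(\tau)$ has mean $\ell|\kappa'|/(\ell+1)$. Since $T(\kappa)=|\kappa'|-\kappa_h$ and $\ell+1\geq d/2$, we conclude from \eqref{eq-median} that
\[
\E\Delta\leq\kappa_h-\frac{|\kappa'|}{\ell+1}\leq\frac{4\|\kappa\|_1}d.\qedhere
\]
\end{proof}

\end{document}
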